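\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}[1]{\mathbf{P}\left(#1\right)}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Every property of sparse graphical models is testable\\
with a subquadratic number of covariance queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what can be decided about the graph of a generic Gaussian graphical model on $n$ variables from a vanishing fraction of its covariance matrix. We prove that every isomorphism-invariant property of graphs with at most $m$ edges, where $n\le m=o(n^2)$, can be tested at a tolerance of $\delta m$ edges with $o(n^2)$ covariance queries. Nothing is assumed about degrees, treewidth or connectivity, and the condition $m=o(n^2)$ is necessary. When $m=O(n)$, all properties are testable with $o(n^2)$ queries if and only if the tolerance is of larger order than $\sqrt n$. For trees there is a second threshold. All properties are testable with $n^{1+o(1)}$ queries when the tolerance is of larger order than $n/\log\log n$, while some need $n^{2-o(1)}$ queries when it is of smaller order.
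\end{abstract}

\section{Introduction}

The graph of a Gaussian graphical model records which variables interact directly. If $\Sigma$ is the covariance matrix of an $n$-dimensional Gaussian vector and $K=\Sigma^{-1}$, this graph $G=(V,E)$ has vertex set $V=[n]$ and an edge $uv$ whenever $K_{uv}\neq0$. For very large $n$, even the $n^2$ entries of $\Sigma$ may be out of reach. Lugosi, Truszkowski, Velona and Zwiernik \cite{LTVZ} therefore proposed to charge the statistician for each entry that is inspected. They showed that a connected graph of bounded degree and bounded treewidth can be recovered from $n(\log n)^{O(1)}$ such \emph{covariance queries}. Devroye, Lugosi and Zwiernik \cite{DLZ} gave tests for being a tree and for having a small separation number, at a cost that grows linearly with the maximum degree.

Vertices of high degree are a real obstacle to these exact tasks. Recovering a tree of maximum degree $\Delta$ takes $\Omega(n\Delta)$ queries \cite{LTVZ}, and telling a star from a star with one more edge takes $\Omega(n^2)$ \cite{DLZ}. Burova, Calvillo, Lugosi and Zwiernik \cite{BCLZ} recently showed that approximate questions can escape this obstacle. Assuming that $G$ is a tree, with no bound on its degrees, they gave subquadratic tests for four parameters: the diameter, the maximum degree, the number of leaves and the typical distance. Their work raises the general question of which features of a graph can be inferred from $o(n^2)$ queries.

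We show that \emph{all} features can, provided that they do not depend on the names of the variables and that a small number of wrong edges is tolerated. This holds for all graphs that are not dense, and not only for trees. For graphs of bounded average degree we determine how small the tolerance may be. For trees we also determine the tolerance at which almost linearly many queries become enough.

The reason is that the star is essentially the only obstacle. With $o(n^2)$ queries one can recover the whole graph, except for a few large families of small pieces attached to a common set of hubs, and the edges among those hubs. It is expensive to find out which vertices form a piece. However, the pieces in a family are interchangeable, so a sample of them describes the graph up to isomorphism.

Results saying that every property is testable are known for an oracle that returns degrees and neighbors. Newman and Sohler \cite{NS} proved one for hyperfinite graphs of bounded degree, Kusumoto and Yoshida \cite{KY} for forests, and Babu, Khoury and Newman \cite{BKN} for outerplanar graphs. From these papers we take the plan of estimating the unlabeled graph first. Their oracle cannot be simulated here, since the exact degree of one vertex may cost $\Omega(n^2)$ covariance queries. For the related model of effective resistance queries, Bennett, Black, Nayyeri and Warton \cite{BBNW} give such a simulation when both degree and treewidth are bounded. Our procedure begins by querying all entries in a few random rows, as in \cite{BCLZ} and in the work of Kannan, Mathieu and Zhou \cite{KMZ} on distance queries.

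As in \cite{BCLZ}, the oracle is exact and we count only queries. Our estimator for trees also runs in near-linear time. The procedure for general graphs searches through subsets of vertices, and we make no claim about its running time.

Section~\ref{sec:setup} states the results and reduces testing to estimation. Section~\ref{sec:rows} describes what a set of rows of $\Sigma$ reveals. General graphs are treated in Section~\ref{sec:general}, trees in Section~\ref{sec:trees}, and lower bounds in Section~\ref{sec:lower}.

\section{Problem setup and main results}\label{sec:setup}

For $A\subseteq V$, let $N(A)$ be the set of vertices outside $A$ that have a neighbor in $A$, and let $N[v]=N(v)\cup\{v\}$. An \emph{$(A,B)$-separator} is a set of vertices that meets every path from $A$ to $B$, including paths with a single vertex. We work under the genericity assumption of \cite{LTVZ}, which is called strong faithfulness in \cite{DLZ}.

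\begin{definition}
A positive definite matrix $\Sigma$ with graph $G$ is \emph{generic} if, for all $A,B\subseteq V$, the rank of $\Sigma_{A,B}$ equals the minimum size of an $(A,B)$-separator in $G$.
\end{definition}

The rank never exceeds the size of a separator, and for each graph $G$, Lebesgue-almost every positive definite $K$ supported on $G$ has a generic inverse \cite[Theorem 2.15]{STD}. \emph{All covariance matrices in this paper are generic.}

For trees this is no restriction. Indeed, let $|A|=|B|$. Then $\det\Sigma_{A,B}=\pm\det K_{V\setminus B,V\setminus A}/\det K$. The numerator expands as a sum over the systems of $|A|$ disjoint paths from $A$ to $B$. Each system contributes, up to sign, the product of the entries of $K$ along its edges times the principal minor of $K$ on the unused vertices. A tree has at most one such system, because an edge is used exactly when a side of it contains unequal numbers of vertices of $A$ and of $B$. So nothing cancels, and Menger's theorem gives genericity. The tree metrics $d$ of \cite{BCLZ}, with unknown positive edge lengths, correspond to the correlations $|\rho_{uv}|=e^{-d(u,v)/2}$.

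Let $\dist(G,H)$ be the least number of edge insertions and deletions that turn $G$ into a graph isomorphic to $H$, ignoring isolated vertices. It equals $|E(G)|+|E(H)|$ minus twice the largest number of edges in a common subgraph, and it satisfies the triangle inequality. A \emph{property} is a nonempty family $\cP$ of graphs on $[n]$ that is closed under isomorphism. We consider the hypothesis
\[
H_\cP:\quad G\in\cP~.
\]

\begin{definition}
A randomized adaptive procedure \emph{tests $\cP$ at tolerance $t$} if
\begin{itemize}
\item[(i)] it accepts with probability at least $9/10$ when $H_\cP$ holds,
\item[(ii)] it rejects with probability at least $9/10$ when $\dist(G,\cP)>t$.
\end{itemize}
It tests $\cP$ \emph{on trees} if (i) and (ii) hold whenever $G$ is a tree. Its query complexity is the largest number of entries of $\Sigma$ that it reads.
\end{definition}

A majority vote over $O(\log(1/\epsilon))$ runs reduces the error probability to $\epsilon$. The constants $c,C>0$, and those hidden in $O(\cdot)$ and $\Omega(\cdot)$, are absolute.

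\subsection{Testing sparse graphs}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n\le m\le n^2$ and $0<\delta<1$. Every property whose members have at most $m$ edges can be tested at tolerance $\delta m$ with query complexity
\[
O\!\left(\frac{n^2}{\bigl(\delta\,\min\{\log n,\ n^2/m\}\bigr)^{1/3}}\right).
\]
\end{theorem}

For fixed $\delta$, this is $o(n^2)$ whenever $m=o(n^2)$. The bound on the number of edges concerns only the null hypothesis, and the input graph is arbitrary. Thus one may test whether $G$ is a tree, whether it is planar, whether it is isomorphic to a given sparse graph, or simply whether it has at most $m$ edges.

When the average degree is bounded, the tolerance can be much smaller.

\begin{theorem}\label{thm:fine}
Let $m\ge n$ and $2\sqrt n\le t\le n^2$. Every property whose members have at most $m$ edges can be tested at tolerance $t$ with query complexity
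\[
O\!\left(n^2\sqrt{\frac{m/n}{\log(t^2/n)}}\right).
\]
\end{theorem}

For $m=O(n)$, this is $o(n^2)$ as soon as $t/\sqrt n\to\infty$. One edit changes the maximum degree and the number of leaves by at most two. So for thresholds of larger order than $\sqrt n$, these two parameters of \cite{BCLZ} have subquadratic tests on all graphs with $O(n)$ edges. The diameter and the typical distance can change greatly after one edit, and our results do not replace the tests of \cite{BCLZ} for them.

\subsection{Testing trees}

In the setting of \cite{BCLZ}, the cost is nearly linear.

\begin{theorem}\label{thm:trees}
Let $0<\delta<1$. Every property can be tested on trees at tolerance $\delta n$ with query complexity at most
\[
2^{2^{C/\delta}}\,n\log^2n~.
\]
\end{theorem}

\subsection{Limits of testing}

\begin{theorem}\label{thm:lower}
The following hold for all large $n$.
\begin{itemize}
\item[(i)] For $0\le t\le n/10$, some property of trees needs $\Omega(n^3/(n+t^2))$ queries to be tested on trees at tolerance $t$.
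\item[(ii)] For $0<\delta\le1/250$, some property of trees needs $\Omega\bigl(n\min\{2^{2^{c/\delta}},\,n/\log^4n\}\bigr)$ queries to be tested on trees at tolerance $\delta n$.
\item[(iii)] Some property of graphs with at most $2n$ edges needs $\Omega(n^2/\log^6n)$ queries at tolerance $n/20$.
\item[(iv)] For $n\le m\le n^2$, some property of graphs with at most $m$ edges needs $\Omega(m)$ queries at tolerance $m/10$.
\end{itemize}
\end{theorem}

By (iv), the condition $m=o(n^2)$ is necessary for Theorem~\ref{thm:main} to be subquadratic. By (iii), the saving in that theorem cannot exceed a power of $\log n$ when $m=2n$; we do not determine the best power. By (i), the threshold $\sqrt n$ in Theorem~\ref{thm:fine} is sharp. By (ii), the double exponential in Theorem~\ref{thm:trees} is unavoidable. For the hardest property of trees we obtain this picture:
\begin{center}
\begin{tabular}{ll}
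tolerance $t$ & query complexity\\ \hline
$t=O(\sqrt n)$ & $\Theta(n^2)$\\
$\sqrt n\ll t\le cn/\log\log n$ & $o(n^2)$ and $\Omega(n^2/\log^4n)$\\
$n/\log\log n\ll t\le n/10$ & $n^{1+o(1)}$
\end{tabular}
\end{center}

\subsection{From estimation to testing}

Theorems~\ref{thm:main} and~\ref{thm:fine} follow from one estimation procedure, which needs no prior information about $G$.

\begin{theorem}\label{thm:est}
For each integer $2\le s\le n$, there is a randomized procedure that makes
\[
O\!\left(n^2/s+(n+|E|)\,s\log s\right)
\]
queries in expectation, and returns an integer $0\le b\le s|E|/n$ and two graphs $\widehat G,\widetilde G$ such that
\begin{itemize}
\item[(i)] $\widehat G$ has vertex set $V$ and $|E(\widehat G)\,\triangle\,E|\le 2ns+b^2$,
\item[(ii)] $\E[\dist(\widetilde G,G)\mid b]\le4^{s(s+b)}\sqrt n$,
\item[(iii)] $\widehat G=G$, unless for some $B\subseteq V$ more than $n/s$ components $D$ of $G-B$ have $N(D)=B$.
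\end{itemize}
\end{theorem}

Part (iii) says that, among graphs with $o(n^2)$ edges, star-like configurations are the only obstacle to exact recovery with $o(n^2)$ queries.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:fine}]
Run the procedure of Theorem~\ref{thm:est}. Stop and reject if the number of queries exceeds $20$ times the bound on its expectation for $|E|=m$. Also reject if $b>sm/n$. Otherwise accept if and only if $\dist(G^*,\cP)\le t/2$, where $G^*$ is one of $\widehat G,\widetilde G$. We will choose $s$ and $G^*$ so that, for the uninterrupted procedure,
\begin{equation}\label{eq:accuracy}
\prob{\dist(G^*,G)>t/2\mid b}\le1/20\qquad\text{whenever }b\le sm/n~.
\end{equation}
Under $H_\cP$ we have $b\le sm/n$, so the test errs with probability at most $1/20+1/20$. Under the alternative, acceptance requires $b\le sm/n$ and $\dist(G^*,G)>t/2$, which has probability at most $1/20$. If a choice below gives $s<2$, we read all of $\Sigma$ instead, which is within the claimed bound.

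For Theorem~\ref{thm:fine}, take $G^*=\widetilde G$ and $s=\lfloor c\sqrt{(n/m)\log(t^2/n)}\rfloor$ with $c$ small. Then
\[
40\cdot4^{s(s+b)}\le256^{s^2m/n}\le t/\sqrt n~,
\]
and Markov's inequality gives \eqref{eq:accuracy}. Since $ms^2=O(n\log n)$, the cost is $O(n^2/s)$.

For Theorem~\ref{thm:main}, let $t=\delta m$ and $s=\lfloor c(\delta\min\{\log n,n^2/m\})^{1/3}\rfloor$ with $c$ small. Since $ms^3\le n^2$, the cost is again $O(n^2/s)$. If $m\ge8ns/\delta$, take $G^*=\widehat G$. Its error is at most $2ns+(sm/n)^2\le t/2$. Otherwise take $G^*=\widetilde G$. Now $b\le8s^2/\delta$, so its expected error is at most $4^{9s^3/\delta}\sqrt n\le n^{3/4}$. This is at most $t/40$, because $s\ge2$ forces $\delta\ge8/(c^3\log n)$.
\end{proof}

At intermediate densities the saving is polynomial. Let $m=n^{1+\gamma}$ with $0<\gamma<1$, and put $\alpha=\min\{\gamma,(1-\gamma)/2\}$. The same test with $G^*=\widehat G$ and $s=\lfloor c\delta n^\alpha\rfloor$ works at tolerance $\delta m$ and makes $O(\delta^{-1}n^{2-\alpha}\log n)$ queries.

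\section{Recovering separators and components from sampled nodes}\label{sec:rows}

Throughout this section, $S\subseteq V$ is fixed, and the rows $\Sigma_{S,V}$ and the diagonal of $\Sigma$ are known. For $A\subseteq V$, put
\[
\rk A=\rank\Sigma_{S,A}~,\qquad \cl A=\{u\in V:\rk(A\cup\{u\})=\rk A\}~.
\]
A set $F$ with $\cl F=F$ is a \emph{flat}. Let $\cN(A)$ be the space of vectors $z$ supported in $A$ with $\Sigma_{S,V}z=0$. Ranks, flats and the spaces $\cN(A)$ can be computed with no further queries.

Let $K_v$ be column $v$ of $K$. Its support is $N[v]$, and $\Sigma K_v$ is the $v$th unit vector. Hence the vectors $K_v$ with $v\notin S$ form a basis of $\cN(V)$, and
\begin{equation}\label{eq:expand}
z=\sum_{v\notin S}(\Sigma z)_v\,K_v\qquad\text{for }z\in\cN(V)~.
\end{equation}
For $v\notin S$, define
\[
F_v=\cl N[v]~.
\]
We say that $v$ \emph{detects} $A$ if $\rank\Sigma_{S\cup\{v\},A}>\rk A$. Equivalently, $(\Sigma z)_v\ne0$ for some $z\in\cN(A)$.

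In matroid language, $\rk$ is the rank function of a strict gammoid, and the sets $F_v$ form the maximal presentation of the dual transversal matroid. Lemmas~\ref{lem:detect} and~\ref{lem:boundary} are versions of classical facts about these objects \cite{Bondy,IP}, which we prove directly.

\begin{lemma}\label{lem:detect}
Let $W$ be a minimum $(S,A)$-separator, and let $R$ be the union of the components of $G-W$ that avoid $S$. Then $A\subseteq R\cup W\subseteq\cl A$. If $v\notin S$ detects $A$, then $v\in R$ and $F_v\subseteq\cl A$. Conversely, $v\notin S$ detects every set that contains $N[v]$.
\end{lemma}

\begin{proof}
No component of $G-W$ meets both $S$ and $A$, so $A\subseteq R\cup W$. Since $W$ separates $S$ from $R\cup W$, we have $\rk(R\cup W)\le|W|=\rk A$. Thus $R\cup W\subseteq\cl A$. If $v\notin R$, then $W$ also separates $S\cup\{v\}$ from $A$, so $v$ does not detect $A$. If $v\in R$, then $N[v]\subseteq R\cup W\subseteq \cl A$. The last assertion is witnessed by $z=K_v$.
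\end{proof}

We note two consequences. First, $F_v$ is the smallest flat that $v$ detects, so querying row $v$ reveals it. Second, \eqref{eq:expand} shows that for every flat $F$, the space $\cN(F)$ has basis $\{K_v:v\notin S,\ F_v\subseteq F\}$. Therefore
\begin{equation}\label{eq:family}
\{F_v:v\notin S\}=\Bigl\{F\text{ a flat}:\ \cN(F)\ne\sum_{\text{flats }F'\subsetneq F}\cN(F')\Bigr\}~.
\end{equation}
So this family is known, although we need not know which member belongs to which vertex.

For $v\notin S$, define
\[
R_v=\{u\notin S:F_u\subseteq F_v\}~,\qquad B_v=F_v\setminus R_v~,\qquad \Gamma_v=\{u\notin S:F_u=F_v\}~.
\]
These three sets depend only on $F_v$. The sets $\Gamma_v$ partition $V\setminus S$, and we call them \emph{classes}. Let $C_v$ be the component of $G-B_v$ that contains $v$.

We will use the following observation. If $A$ contains $v$ and avoids $S$, then $N(A)$ separates $S$ from $N[v]$, and so
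\begin{equation}\label{eq:cut}
|N(A)|\ge\rk F_v~.
\end{equation}

\begin{lemma}\label{lem:boundary}
The set $B_v$ is a minimum $(S,F_v)$-separator, and $|B_v|\le\deg v$. Moreover, $C_v\subseteq R_v$ and $N(C_v)=B_v$.
\end{lemma}

\begin{proof}
A vertex $u\notin S$ lies in $R_v$ if and only if $N[u]\subseteq F_v$. Hence a path that starts in $F_v$ and avoids $B_v$ stays in $R_v$. It follows that $B_v$ is an $(S,F_v)$-separator and that $C_v\subseteq R_v$.

Apply Lemma~\ref{lem:detect} with $A=F_v$. Then $R\cup W=F_v$, so $R\subseteq R_v$ and $B_v\subseteq W$. Thus $|B_v|=\rk F_v$. Now \eqref{eq:cut} with $A=\{v\}$ gives $|B_v|\le\deg v$. With $A=C_v$, it shows that the inclusion $N(C_v)\subseteq B_v$ is an equality.
\end{proof}

A class may be spread over many components of $G-B_v$, as the leaves of a star are. In that case, two of its vertices suffice to locate $B_v$.

\begin{lemma}\label{lem:unique}
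Let $u,v\notin S$ satisfy $F_u=F_v$, and let $A\subseteq F_v$ be detected by both. Then $B_v$ is a minimum $(S,A)$-separator. If $C_u\ne C_v$, it is the only one.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:detect}, $\cl A=F_v$. So $\rk A=|B_v|$, which gives the first claim. Let $W$ be any minimum $(S,A)$-separator, with $R$ as in that lemma. Then $u,v\in R$ and $R\cup W\subseteq F_v$, so $R\subseteq R_v$.

The component $D$ of $G-W$ containing $v$ therefore avoids $B_v$, and so lies in $C_v$. By \eqref{eq:cut}, $N(D)=W$. Hence $W\subseteq C_v\cup B_v$. In the same way, $W\subseteq C_u\cup B_v$. If $C_u\ne C_v$, this gives $W\subseteq B_v$, and the two sets have the same size.
\end{proof}

A vertex $x$ lies in some minimum $(S,A)$-separator if and only if
\begin{equation}\label{eq:member}
\rank\Sigma_{S\cup\{x\},A\cup\{x\}}=\rk A~.
\end{equation}
This criterion is from \cite[Lemma 3]{LTVZ}. It holds because the separators of $S\cup\{x\}$ and $A\cup\{x\}$ are exactly the $(S,A)$-separators that contain $x$. Once the rows in $A$ are known, it can be checked for all $x$.

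\paragraph{Components of $G-S$.}
Let $\Psi=\Sigma-\Sigma_{V,S}\Sigma_{S,S}^{-1}\Sigma_{S,V}$ be the conditional covariance matrix given $S$. Each of its entries costs one query. For $u,v\notin S$, we have $\Psi_{uv}\ne0$ exactly when $\Sigma_{S\cup\{u\},S\cup\{v\}}$ is invertible. By genericity, this means that $u$ and $v$ lie in the same component of $G-S$. We call this the \emph{component test}.

Let $D$ be the component of $G-S$ containing $v$, and let $x\in S$. Then $x\in N(D)$ if and only if $x$ and $v$ are connected in $G-(S\setminus\{x\})$. The corresponding component test uses only known entries. Thus $N(D)$ is known for each $v$, even when $D$ is not.

Block inversion gives, for the components $D$ of $G-S$,
\begin{gather}
K_{D,D}=(\Psi_{D,D})^{-1}~,\qquad K_{D,S}=-K_{D,D}\Sigma_{D,S}\Sigma_{S,S}^{-1}~,\label{eq:block}\\
K_{S,S}=\Sigma_{S,S}^{-1}+\sum_DK_{S,D}(K_{D,D})^{-1}K_{D,S}~.\label{eq:schur}
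\end{gather}
The term of $D$ in \eqref{eq:schur} is supported on $N(D)\times N(D)$.

A component may contain almost all vertices, so we cannot afford to read $\Psi_{D,D}$. The next lemma is the key step. It shows that the known rows confine this matrix to a linear space of small dimension.

\begin{lemma}\label{lem:dimension}
Given the vertex set of a component $D$ of $G-S$, one can determine $\Psi_{D,D}$ with at most
\[
\sum_{v\in D}\bigl(\deg v+|\Gamma_v\cap D|\bigr)
\]
further queries.
\end{lemma}

\begin{proof}
Let $\cL$ be the linear space of symmetric $D\times D$ matrices $Y$ such that
\[
\supp(Yz_D)\subseteq\cl(\supp z)\qquad\text{for all }z\in\cN(D\cup S)~.
\]
It is determined by the known rows. For such $z$ we have $\Psi_{D,D}z_D=(\Sigma z)_D$, because $\Psi z=\Sigma z$ and the columns of $\Psi$ indexed by $S$ vanish. So $\Psi_{D,D}\in\cL$ by Lemma~\ref{lem:detect}. One can choose $\dim\cL$ entries that determine every element of $\cL$, and we query these. It remains to bound the dimension.

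For $Y\in\cL$, put $Z=YK_{D,D}$. Taking $z=K_v$ shows that column $v$ of $Z$ is supported in $F_v$. Suppose that
\begin{equation}\label{eq:vanish}
Z_{uv}=0\qquad\text{for all }v\in D\text{ and }u\in(B_v\cup\Gamma_v)\cap D~.
\end{equation}
Then $Z_{uv}\ne0$ implies $F_u\subsetneq F_v$. Ordering $D$ by $|F_v|$ makes $Z$ strictly triangular, so $Z$ is nilpotent. But $Z$ is similar to the symmetric matrix $K_{D,D}^{1/2}YK_{D,D}^{1/2}$. Hence $Z=0$ and $Y=0$.

Thus $\dim\cL$ is at most the number of linear conditions in \eqref{eq:vanish}. Since $|B_v|\le\deg v$, the lemma follows.
\end{proof}

\section{General graphs}\label{sec:general}

We use the frequent-items algorithm of Misra and Gries \cite{MG}. Given $N$ items, an integer $r\ge1$, and an equivalence relation accessed by pairwise tests, it lists all equivalence classes with more than $N/r$ items. It is deterministic and makes $O(Nr)$ tests.

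\subsection{Estimation procedure}

\paragraph{1. Sampling.} Include each vertex in $S$ independently with probability $1/s$. Query the diagonal and the rows in $S$.

\paragraph{2. Finding hubs.} Include each vertex of $V\setminus S$ in a set $J$ independently with probability $s/n$. For each $v\in J$, query row $v$ and compute $F_v$. Choose a set $A_v\subseteq F_v$ of size $\rk F_v+1$ that $v$ detects, and query its rows.

For each pair $u,v\in J$ with $F_u=F_v$, use \eqref{eq:member} to compute the union of the minimum $(S,A_u\cup A_v)$-separators. If it has $\rk F_v$ elements, it equals $B_v$ by Lemma~\ref{lem:unique}. Let $S^+$ be the union of $S$ and all sets $B_v$ found in this way, and query its rows.

From now on we apply Section~\ref{sec:rows} to $S^+$, and mark the resulting objects with a superscript $+$. A \emph{piece} is a component of $G-S^+$.

\paragraph{3. Sorting.} Use the Misra--Gries algorithm with the component test and $r=\lceil n/s\rceil$ to list the pieces with more than $s$ vertices. Group the other vertices outside $S^+$ by the neighborhood of their piece. This gives, for $B\subseteq S^+$, the union $U_B$ of the pieces $D$ with $|D|\le s$ and $N(D)=B$.

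In each nonempty $U_B$, pick a vertex, find its piece by testing it against the others, and set that piece aside. Do this at most $\lfloor n/s\rfloor$ times. Call $B$ \emph{crowded} if this does not exhaust $U_B$, that is, if $U_B$ has more than $n/s$ pieces. Put
\[
U=\bigcup_{B\text{ crowded}}U_B~,\qquad b=\sum_{B\text{ crowded}}|B|~.
\]

\paragraph{4. Exact recovery outside $U$.} The vertex sets of all pieces outside $U$ are now known. Apply Lemma~\ref{lem:dimension} and \eqref{eq:block} to each of them. This determines all edges that meet these pieces. By \eqref{eq:schur}, it also determines $K_{xy}$ for all $x,y\in S^+$ that do not lie in a common crowded set. Let $G_0$ be the graph on $V$ formed by the edges found.

\paragraph{5. The labeled estimate.} For each crowded $B$ and each flat $F$ in the family \eqref{eq:family} for $S^+$ with $B\not\subseteq F$, query all pairs in $F\cap U_B$. We show below that this determines $F_v^+\cap B$ for every $v\in U_B$. Form $\widehat G$ from $G_0$ by joining each such $v$ to all of $F_v^+\cap B$.

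\paragraph{6. The unlabeled estimate.} The \emph{type} $\theta$ of a piece $D\subseteq U$ is the graph of all edges meeting $D$, up to renaming the vertices of $D$. The vertices of $S^+$ keep their names. Write $|\theta|=|D|$.

Select each vertex of $U$ independently with probability $1/s$. For each selected vertex, query its row to find its piece, and query all pairs in the piece to find the type by \eqref{eq:block}. Let $X_\theta$ be the number of distinct pieces of type $\theta$ found. Let $\widehat N_\theta$ be an integer nearest to $X_\theta/\pi_\theta$, where $\pi_\theta=1-(1-1/s)^{|\theta|}$. Form $\widetilde G$ by attaching to $G_0$, for each $\theta$, exactly $\widehat N_\theta$ pieces of type $\theta$ on new vertices.

\subsection{Proof of Theorem~\ref{thm:est}}

Each piece of $U_B$ sends at least $|B|$ edges to $B$. Hence $bn/s\le|E|$. There are fewer than $s$ crowded sets, since the sets $U_B$ are disjoint. If there are none, then $\widehat G=G_0=G$. As the pieces of $U_B$ are components of $G-B$, this proves (iii).

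\paragraph{Step 1: Error of the labeled estimate.}
Fix a crowded set $B$, and a flat $F=F_w^+$ with $B\not\subseteq F$. We claim that $F\cap U_B$ lies in the piece $D$ containing $w$. By Lemma~\ref{lem:boundary}, $B_w^+=N(C_w^+)\subseteq D\cup S^+$. So any other piece $D'\subseteq U_B$ avoids $B_w^+$. If $D'$ met $F$, it would lie in $R_w^+$, and then $B=N(D')\subseteq F$. This proves the claim. In particular, stage 5 queries at most $ns$ distinct entries.

For $v\in F\cap U_B$, these entries tell us whether $v$ detects $F\cap(U_B\cup B)$. Since $N[v]\subseteq U_B\cup B$, Lemma~\ref{lem:detect} shows that this happens if and only if $F_v^+\subseteq F$. If it happens for some flat used in stage 5 for $B$, the smallest such flat is $F_v^+$. If it never happens, then $B\subseteq F_v^+$. In both cases $F_v^+\cap B$ is known.

This set contains $N(v)\cap B$. The columns of $\Sigma_{S^+,B}$ are independent, so
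\[
|F_v^+\cap B|\le\rk^+F_v^+\le\deg v\le|N(v)\cap B|+s~.
\]
Thus $\widehat G$ has at most $ns$ false edges. Each missing edge lies inside a piece of $U$ or inside a crowded set, so there are at most $ns+b^2$ of them. This proves (i).

\paragraph{Step 2: Error of the unlabeled estimate.}
Condition on stages 1--5, and put $e=s(s+b)\ge4$. There are at most $s^22^e$ types, each with at most $e$ edges. Let $N_\theta$ be the number of pieces of type $\theta$ in $U$. Then $X_\theta$ is binomial with parameters $N_\theta$ and $\pi_\theta\ge1/s$. Since $N_\theta$ is an integer, rounding at most doubles the error, so
\[
\E|\widehat N_\theta-N_\theta|\le2\sqrt{sN_\theta}~.
\]
The graph $G$ consists of $G_0$, at most $b^2$ edges inside crowded sets, and $N_\theta$ pieces of each type $\theta$. By the Cauchy--Schwarz inequality and $\sum_\theta N_\theta\le n$,
\[
\E\dist(\widetilde G,G)\le b^2+2e\sqrt{s\cdot s^22^e\cdot n}\le3e^22^{e/2}\sqrt n\le4^e\sqrt n~.
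\]
This proves (ii).

\paragraph{Step 3: The number of queries.}
Stages 1, 3, 5 and 6 make $O(n^2/s+ns)$ queries in expectation. Stage 2 reads at most $2\deg v+2$ rows for each $v\in J$, so its expected cost is at most $s(4|E|+2n)$.

It remains to bound stage 4. We have $\cl^+A\subseteq\cl A$ for all $A$. So $F_u^+=F_v^+$ implies $N[u]\subseteq F_v$ and $N[v]\subseteq F_u$, that is, $F_u=F_v$. By Lemma~\ref{lem:dimension}, stage 4 therefore costs at most $2|E|$ plus the number of ordered pairs $(u,v)$ that lie in one piece and satisfy $F_u=F_v$. We split these pairs into two kinds.

\medskip\noindent\emph{Pairs with $C_u=C_v$.} There are at most $\sum_{v\notin S}|C_v|$ of these. Fix $v$, and set $C_v=\emptyset$ if $v\in S$. Let $\mathcal A$ be the family of connected sets $A\ni v$ with $|N(A)|\le\deg v$. Put $p=1/(2s)$. If each vertex is deleted independently with probability $p$, the component of $v$ equals $A$ with probability $(1-p)^{|A|}p^{|N(A)|}$. These events are disjoint, so
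\[
\sum_{A\in\mathcal A}(1-p)^{|A|}\le(2s)^{\deg v}~.
\]
This is the standard percolation count of connected sets; compare \cite{FV}. If $v\notin S$, then by Lemma~\ref{lem:boundary} the set $C_v$ belongs to $\mathcal A$ and avoids $S$. Since $1-1/s\le(1-p)^2$, for $x>0$ we get
\[
\prob{|C_v|\ge x}\le\sum_{A\in\mathcal A,\ |A|\ge x}(1-p)^{2|A|}\le(2s)^{\deg v}\exp(-x/(2s))~.
\]
Integrating the minimum of this bound and $1$ gives $\E|C_v|\le2s(1+\deg v\cdot\log(2s))$. The sum over $v$ is $O((n+|E|)s\log s)$.

\medskip\noindent\emph{Pairs with $C_u\ne C_v$.} Condition on $S$ and fix a class $\Gamma$. Divide it into parts according to the component $C_v$, and let $y$ be the number of its vertices outside a largest part. At most $2|\Gamma|y$ ordered pairs join different parts.

If $J$ meets two parts, then stage 2 adds their common separator $B_v$ to $S^+$, by Lemma~\ref{lem:unique}. In that case none of these pairs lies in one piece. The parts can be greedily collected into two groups whose sizes differ by at most $|\Gamma|-y$. Each group then has at least $y/2$ vertices. So $J$ fails to meet two parts with probability at most $2\exp(-sy/(2n))$. The expected contribution of $\Gamma$ is at most
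\[
4|\Gamma|\,y\exp(-sy/(2n))\le3|\Gamma|\,n/s~.
\]
The sum over all classes is at most $3n^2/s$. This completes the proof. \qed

\section{Trees}\label{sec:trees}

In this section $G=T$ is a tree, and after reading the diagonal we may query its metric $d$. Fix an integer $k\ge2$. We may assume $n\ge k$, since otherwise we read all entries. We construct a forest $\widetilde T$ with
\begin{equation}\label{eq:treegoal}
\E\dist(\widetilde T,T)\le18n/k~.
\end{equation}
As in \cite{KY}, we cut $T$ into components that consist of one vertex with small trees attached. The cutting rule is a variant of one used in parallel tree contraction \cite{RMM}. The main task is to sample such components through the metric alone.

Root $T$ at a vertex $o$ and query the heights $h(v)=d(o,v)$. The lowest common ancestor of $u$ and $v$ has height $(h(u)+h(v)-d(u,v))/2$. This gives two operations, each costing $O(n)$ queries.
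\begin{itemize}
\item[(A)] Row $v$ reveals the ancestors of $v$ (including $v$), their order, and the vertex sets of their subtrees.
\item[(B)] One query decides whether two proper descendants of $v$ lie below the same child. So the Misra--Gries algorithm with $r=2$ finds the subtree of the \emph{majority child} of $v$, if there is one. This is the child whose subtree holds more than half of the proper descendants of $v$. It is the vertex of least height in that subtree.
\end{itemize}

\subsection{Tree estimation procedure}

\paragraph{Decomposition.}
Let $n_v$ be the size of the subtree of $v$, and put $\lambda(v)=\lfloor n_v/k\rfloor$. Call $v$ \emph{big} if $\lambda(v)\ge1$. A child of a big vertex with the same value of $\lambda$ must be its majority child. The big vertices therefore split into \emph{chains}, the maximal downward paths on which $\lambda$ is constant. Each chain has at most $k$ vertices.

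The subtree of a big vertex $v$ meets at most $2\lambda(v)-1$ chains. This follows by induction, using that the values of $\lambda$ at the children sum to at most $\lambda(v)$. If the chain of $v$ continues downward, the count equals that of the next vertex. Otherwise the count is at most $1$, $2\lambda(v)-2$ or $2\lambda(v)-1$, according as $v$ has zero, one or more big children. So there are at most $2n/k$ chains.

For each chain, cut the edges that join its top and bottom vertices to their parents. This removes at most $4n/k$ edges and leaves components of two kinds. One kind consists of the bottom vertex of a chain and the subtrees of its children that are not big. The other is the subtree of a top vertex minus that of the bottom vertex, and has fewer than $k$ vertices.

Given $v$, operation (A) finds its lowest big ancestor and the top of that ancestor's chain. At most $k$ uses of (B) find the bottom. Thus $O(kn)$ queries identify the root of the component $H$ of $v$. If $H$ is of the second kind, they also give its vertex set.

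Let $\cT$ be the set of unlabeled rooted trees with fewer than $k$ vertices, so that $|\cT|\le4^k$. A component $H$ is described by the vector $a(H)=(a_\theta)_{\theta\in\cT}$ that counts the branches of each type at its root. Put $\|a\|=\sum_\theta|\theta|\,|a_\theta|$. Then $H$ has $\|a(H)\|+1$ vertices. The trees described by $a$ and $a'$ are at distance at most $\|a-a'\|$.

\paragraph{Estimating one component.}
For a component of the second kind, query all its pairs and put $\hat a=a(H)$.

For a component of the first kind, with root $y$, define a \emph{pool}. It consists of the proper descendants of $y$, except that the subtree of the majority child is left out if that child is big. Let $\ell(H)$ be the size of the pool. If the pool is empty, put $\hat a=0$. Otherwise draw
\[
N_1=\lceil k^2|\cT|\log_2(2n)\rceil
\]
independent uniform vertices from it. For each, use (A) to find the branch of $T$ below $y$ that contains it. If the branch has fewer than $k$ vertices, query all its pairs to find its type. Let $\hat a_\theta$ be $\ell(H)/|\theta|$ times the fraction of draws that give type $\theta$.

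Round $\hat a$ to a nearest integer vector $a'$. Let $g$ be the largest power of two not exceeding $\max\{1,\|a'\|/(k^2|\cT|)\}$. Round each coordinate of $a'$ down to a multiple of $g$, and call the result $\bar a(H)$. We have $\|a'\|\le2\|\hat a\|\le2n$ and $\|a'\|/g\le2k^2|\cT|$. So $\bar a(H)$ lies in a fixed set of at most
\[
L=\log_2(4n)\,(2k^2|\cT|+1)^{|\cT|}
\]
vectors.

\paragraph{Assembling the forest.}
Draw $N_2=\lceil k^2L\rceil$ independent uniform vertices of $T$. Compute $\bar a(H)$ once for each component that is hit. Let $\hat\pi_z$ be the fraction of draws whose component has $\bar a(H)=z$. Let $\widehat M_z$ be an integer nearest to $n\hat\pi_z/(\|z\|+1)$. The forest $\widetilde T$ has $\widehat M_z$ copies of the tree described by $z$, for each $z$.

\subsection{Proof of Theorem~\ref{thm:trees}}

For the analysis, imagine that $\bar a(H)$ is generated in advance for all components $H$.

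\paragraph{Step 1: Error within components.}
Put $\ell(H)=0$ for components of the second kind. A vertex in the pool of $H$ lies either in $H$ or below a non-majority child of the root of $H$. For a given vertex, the latter happens for at most $\log_2n$ ancestors. Hence $\sum_H\ell(H)\le n\log_2(2n)$.

The estimate $|\theta|\hat a_\theta$ is unbiased and has variance at most $\ell(H)|\theta|a_\theta/N_1$. Two applications of the Cauchy--Schwarz inequality give
\[
\sum_H\E\|\hat a(H)-a(H)\|\le\sum_H\sqrt{|\cT|\,\ell(H)\,\|a(H)\|/N_1}\le n/k~.
\]
The first rounding at most doubles the error. The second adds at most $k|\cT|(g-1)\le\|a'\|/k$. So $\Delta=\sum_H\|\bar a(H)-a(H)\|$ satisfies
\[
\E\Delta\le2n/k+(n+2n/k)/k\le4n/k~.
\]

\paragraph{Step 2: Error in the frequencies.}
Condition on all vectors $\bar a(H)$. Let $M_z$ be the number of components with $\bar a(H)=z$, and let $\pi_z$ be the fraction of vertices in these components. Then
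\[
\sum_z\bigl|n\pi_z-(\|z\|+1)M_z\bigr|\le\Delta~,\qquad \E\sum_z|\hat\pi_z-\pi_z|\le\sqrt{L/N_2}\le1/k~.
\]
Rounding again at most doubles the error, so
\[
\E\sum_z(\|z\|+1)\,|\widehat M_z-M_z|\le2n/k+2\Delta~.
\]
To pass from $T$ to $\widetilde T$, delete the cut edges, replace each $H$ by the tree described by $\bar a(H)$, and correct the multiplicities. The expected number of edits is at most $4n/k+2n/k+3\E\Delta$. This proves \eqref{eq:treegoal}.

\paragraph{Step 3: The test.}
Take $k=\lceil360/\delta\rceil$, and accept if and only if $\dist(\widetilde T,\cP)\le\delta n/2$. By Markov's inequality, $\dist(\widetilde T,T)\le\delta n/2$ with probability at least $9/10$. On this event the decision is correct under both hypotheses. The number of queries is $O(N_1N_2kn)\le2^{2^{C/\delta}}n\log^2n$. \qed

\section{Lower bounds}\label{sec:lower}

\subsection{Hiding a word in a graphical model}

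Fix $k$ disjoint \emph{layers} of $M$ vertices each. In each layer, independently, assign the vertices to \emph{blocks} $1,\dots,M$ by a uniform bijection. Thus each block has one vertex from each layer. A word $x=(x_1,\dots,x_M)$ over a finite alphabet specifies $\Sigma$ as follows. The letter $x_i$ determines the entries between distinct vertices of block $i$, as a function of their layers. The diagonal entries are $1$. Every other entry takes a fixed value that depends only on the pair of vertices. The resulting graph $G_x$ depends, up to isomorphism, only on $x$.

We use two instances. In the first, a letter is a graph on $[k]$, equipped with a fixed generic correlation matrix. All other off-diagonal entries are zero. Then $G_x$ is a disjoint union, and $\Sigma$ is generic.

In the second, a letter is a rooted forest on $[k]$ in which parents precede their children. The roots are joined to a common vertex $o$ outside the layers. Edge lengths are chosen so that layer $i$ is at distance $i$ from $o$. Any remaining vertices are leaves at distance $1$ from $o$. Vertices of layers $i$ and $j$ in different blocks are then at distance $i+j$, whatever $x$ is, and $G_x$ is a tree.

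\begin{lemma}\label{lem:hide}
Let $1\le r\le M/2$ be an integer, and let $\mu,\nu$ be laws on words such that
\[
\mu\{x:G_x\in\cP\}\ge9/10~,\qquad \nu\{x:\dist(G_x,\cP)>t\}\ge9/10~.
\]
Suppose that, for every randomized algorithm that reads fewer than $r$ letters, the acceptance probabilities under $\mu$ and $\nu$ differ by at most $2/5$. Then testing $\cP$ at tolerance $t$ on these instances needs more than $rM/(200k)$ queries.
\end{lemma}

\begin{proof}
Suppose that a test makes $Q\le rM/(200k)$ queries. Given access to $x$, we draw the assignment to blocks and simulate the test. We \emph{open} a block, and read its letter, when a query joins two of its vertices. We also open it as soon as one of its vertices has appeared in at least $M/(8k)$ queries. We abort instead of opening an $r$th block. The second rule applies at most $16kQ/M$ times.

For the first rule, fix $x$ and the coins of the test. Condition on the past, including the vertices of the open blocks. The assignment to closed blocks is uniform among the \emph{admissible} ones, in which no pair queried so far lies in a closed block.

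Consider a new query $(u,v)$ and an admissible assignment that puts $u\ne v$ in one closed block. Exchange $u$ with the vertex $u'$ of the same layer in another closed block. There are at least $M/2$ choices of $u'$. The result is admissible unless $u$ was queried with a vertex in the block of $u'$, or $u'$ was queried with one of the other $k-1$ vertices in the block of $u$. This excludes at most $M/8$ choices. The new assignment determines the old one, since $u'$ now shares a block with $v$. Hence the query triggers the first rule with probability at most $8/(3M)$.

The two rules thus apply at most $19kQ/M$ times in expectation, and we abort with probability at most $1/10$. The simulation accepts with probability at least $0.81-0.1$ under $\mu$ and at most $0.19+0.1$ under $\nu$. The difference exceeds $2/5$, a contradiction.
\end{proof}

We also use the standard device of building hard properties from words with limited independence; see, for example, \cite{GKNR}. For a prime power $q$ and $r\le\ell\le q$, the Reed--Solomon code of length $\ell$ and dimension $r$ consists of the evaluations of polynomials of degree less than $r$ at $\ell$ fixed points of $\mathbb F_q$. It has $q^r$ words. Any $r$ letters of a uniform codeword are independent and uniform. So reading fewer than $r$ letters, even adaptively, cannot distinguish it from a uniform word.

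Finally, let $\varphi$ be a bijection between the vertex sets of two graphs. Call a vertex $w$ \emph{dirty} if $\varphi(N(w))\ne N(\varphi(w))$. Two graphs on $n$ vertices at distance $t$ admit a bijection with at most $2t$ dirty vertices.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (i).}
Use the tree construction with $k=2$ and $M=\lfloor(n-1)/2\rfloor$. The letter $0$ is an edge and the letter $1$ is a pair of roots. The maximum degree of $G_x$ is $n-1-M+\sum_ix_i$. Let $\cP$ consist of the trees with maximum degree at least $n-1-M/2$.

Put $\gamma=(t+2\sqrt M)/M\le1/4$. Under $\mu$ and $\nu$, let the letters be independent Bernoulli variables with means $1/2+\gamma$ and $1/2-\gamma$, respectively. By Chebyshev's inequality, the two displayed conditions of Lemma~\ref{lem:hide} hold. Each letter read contributes at most $16\gamma^2$ to the Kullback--Leibler divergence. Take $r=\lceil1/(100\gamma^2)\rceil\le M/2$. By Pinsker's inequality, the acceptance probabilities differ by at most $\sqrt{0.08}<2/5$. The lemma gives the bound $\Omega(M/\gamma^2)=\Omega(n^3/(n+t^2))$.

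\paragraph{Part (ii).}
Let $j=\min\{\lfloor1/(50\delta)\rfloor,\lceil\log_2\log_2n\rceil\}\ge5$ and $D=2^j$. There are at least $D^2$ nonisomorphic rooted trees on $2j+2$ vertices, since there are $2^{2j}$ possible sequences of level sizes. Index $D^2$ of them by $\mathbb F_D^2$.

A letter is a polynomial $f$ over $\mathbb F_D$ of degree less than $D/2$. It stands for a hub with $D$ branches, namely the trees indexed by $(z,f(z))$ for $z\in\mathbb F_D$. There are $q=D^{D/2}$ letters, and we identify them with $\mathbb F_q$. Two distinct letters share fewer than $D/2$ branch types. The block size is $k=(2j+2)D+1$. Put
\[
\ell=\min\{\sqrt q,\lfloor(n-1)/k\rfloor\}~,\qquad M=\ell\left\lfloor\frac{n-1}{k\ell}\right\rfloor\ge\frac{n-1}{2k}~,\qquad r=\lceil\ell/10\rceil\le\ell/5~.
\]
Obtain $x$ from a word $y\in\mathbb F_q^\ell$ by repeating each letter $M/\ell$ times. Under $\mu$, the word $y$ is a uniform codeword of the Reed--Solomon code of dimension $r$. Under $\nu$, it is uniform. Let $\cP$ consist of the trees isomorphic to those arising from codewords.

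Under $\nu$, consider the event that, for some codeword, at least $\ell/2$ positions of $y$ carry letters that occur in that codeword. Its probability is at most
\[
q^r2^\ell(\ell/q)^{\ell/2}\le(2q^{-1/20})^\ell<1/10~.
\]
Suppose that it does not occur, and fix any $T'\in\cP$ and any bijection $\varphi$ from $G_x$ to $T'$. At least $M/2$ blocks of $G_x$ carry a letter that is absent from $T'$. We claim that each of them has more than $D/2$ dirty vertices.

Otherwise, at least $D/2$ branches at its hub $w$ contain no dirty vertex. Their images are components of $T'-\varphi(w)$ of the same rooted types. In $T'$, only the removal of a hub leaves two or more components of size $2j+2$. So $\varphi(w)$ is a hub whose letter shares $D/2$ branch types with that of $w$. The two letters are then equal, a contradiction.

Hence $\dist(G_x,\cP)>MD/8\ge n/(50j)\ge\delta n$. Lemma~\ref{lem:hide} gives the bound $\Omega(\ell n/k^2)$. If $\ell=\lfloor(n-1)/k\rfloor$, this is $\Omega(n^2/\log^4n)$, because $k=O(\log n\log\log n)$. Otherwise $2^D\le D^{D/4}=\ell<n$, which forces $j=\lfloor1/(50\delta)\rfloor$. Since $k\le D^2$, we then have $\ell/k^2\ge D^{D/4-4}\ge2^{D/2}\ge2^{2^{c/\delta}}$.

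\paragraph{Part (iii).}
Use the disjoint union construction with $D=\lceil40\log n\rceil+1$, $k=D+\binom D2$ and $M=\lfloor n/k\rfloor$. A block has $D$ main vertices and one extra vertex for each pair of them. A letter consists of one bit for each pair. The extra vertex is joined to both members of its pair if the bit is $1$, and is isolated otherwise. A word has $N=M\binom D2=(1-o(1))n$ bits, and $G_x$ has at most $2n$ edges.

Identify the letters with $\mathbb F_q$, where $q=2^{\binom D2}\ge M$. Let $\mu$ be uniform on the Reed--Solomon code of length $M$ and dimension $r=\lceil M/100\rceil$, and let $\cP$ be the corresponding property. Let $\nu$ be uniform on all words.

Fix the graph $G'$ of a codeword and an injection $\varphi$ of the $MD$ main vertices into $G'$. Predict that the bit of a pair $\{u,v\}$ is $1$ if and only if some vertex of $G'$ has neighborhood $\{\varphi(u),\varphi(v)\}$. Under $\nu$, Hoeffding's inequality shows that at most $N/4$ predictions are wrong with probability at most $\exp(-N/8)$. There are at most $2^{N/50}$ codewords and at most $n^{MD}\le\exp(N/20)$ injections. So with probability $1-o(1)$, every choice makes more than $N/4$ wrong predictions.

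Extend $\varphi$ to a bijection in any way. A wrong prediction for $\{u,v\}$ yields a vertex whose neighborhood is $\{u,v\}$ in exactly one of $G_x$ and $\varphi^{-1}(G')$. This vertex is dirty, and it arises from at most two pairs. Hence $\dist(G_x,\cP)>N/16\ge n/20$. Lemma~\ref{lem:hide} gives the bound $\Omega(M^2/k)=\Omega(n^2/\log^6n)$.

\paragraph{Part (iv).}
Let $h=\lfloor\sqrt m/2\rfloor$, and take disjoint sets $A,B$ of $h$ vertices each. All other vertices are isolated and have unit variance, and we restrict all matrices to $A\cup B$. Let $\cP$ be the property of being a clique on $2h$ vertices together with isolated vertices. Let $G_1$ be the clique on $A\cup B$ with the edges inside $A$ removed. Then $\dist(G_1,\cP)=\binom h2>m/10$.

Draw $K$ from a density on a compact set of positive definite matrices supported on $G_1$. Almost surely $\Sigma=K^{-1}$ is generic with graph $G_1$. Almost surely, too, any $h$ rows of the $2h\times h$ matrix $P=K_{A\cup B,A}$ are independent, since $K_{A,A}$ is a positive diagonal matrix and all minors of $K_{B,A}$ are nonzero. So every nonzero vector in the column space of $P$ has more than $h$ nonzero entries.

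Let $I$ be a set of at most $h^2/2$ entries on or above the diagonal. We claim that the vector $\Sigma_I$ of these entries has a density. It suffices to show that their differentials with respect to $K$ are almost surely independent. Since $d\Sigma=-\Sigma\,dK\,\Sigma$, a linear dependence gives a nonzero symmetric matrix $Y$, supported on $I$ and its transpose, such that $W=\Sigma Y\Sigma$ vanishes on the diagonal and on the edges of $G_1$. Then $W$ is supported on $A\times A$, so $Y=PW_{A,A}P^\top$. Each nonzero row and column of $Y$ therefore has more than $h$ nonzero entries. Thus $Y$ has more than $h^2$ nonzero entries, a contradiction.

Now let $\Sigma'=\Sigma+\eta\Xi$, where $\Xi$ is symmetric with independent uniform entries in $[-1,1]$ on and above the diagonal. For small $\eta>0$, the matrix $\Sigma'$ is positive definite. Almost surely all its minors are nonzero, so it is generic with a complete graph, and $H_\cP$ holds for it.

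By the claim, the total variation distance between the laws of $\Sigma_I$ and $\Sigma'_I$ tends to zero with $\eta$. Fix the coins of a test that makes at most $h^2/2$ queries. The event that it reads exactly the entries $I$ and accepts depends only on those entries. Summing over the finitely many sets $I$, its acceptance probabilities on $\Sigma$ and $\Sigma'$ differ by $o(1)$ as $\eta\to0$, uniformly in the coins. So a valid test needs more than $h^2/2=\Omega(m)$ queries. \qed

\end{document}
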